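# Comparative Probabilities That Force All-or-Nothing Savage Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois, Fargier and Prade asked whether some alternative to their lifting rule can turn an ordering of events and an ordering of consequences into a preference on acts that is both decisive and reasonably cautious. We drop the lifting rule and keep their other main axioms: completeness, transitivity of strict preference, the sure thing principle and unanimity. Consequences form a finite chain. For every $N\ge2$ we add seven states to $N$ equally likely ones and construct a qualitative probability that rules out compromise. Every preference that obeys the axioms and respects this ordering on bets has a goal, that is, a set of best consequences. An act is preferred as soon as it reaches the goal in five more of the $N$ states than its rival, whatever else happens. No ordinality or invariance is assumed. We then consider beliefs on finitely many states together with a growing supply of equally likely, non-negligible ones. Either some measure reverses none of their strict comparisons and every utility is admissible, or admissible utilities are rational with bounded denominator. Unanimity is needed for the goal theorem. Without it, a lexicographic conclusion still holds for rules that only compare events on which the two acts differ.

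## 1 INTRODUCTION

In the theory of Savage (1972), acts are mappings from a set $S$ of states to a set $X$ of consequences, and a rational preference between acts splits into beliefs and tastes. The two parts are independent, since any probability can be combined with any utility function. A decision maker can therefore be as cautious as she likes, whatever she believes.

Dubois, Fargier and Prade (1997) studied how to rebuild a preference when beliefs and tastes are given only as orderings. Their lifting rule prefers $f$ to $g$ when $f$ is more likely to beat $g$ than the reverse. They found it intransitive for qualitative probabilities, and indecisive or reckless where it is consistent. They closed by asking whether another rule does better.

The later negative results known to us all restrict the information that a rule may use. Fargier and Perny (1999) and Dubois et al. (2002, 2003) derive the lifting rule from an ordinal invariance axiom. Comparisons with reference levels lead to lexicographic rules (Perny and Rolland, 2006), as does invariance under a common change of scale in social choice (d'Aspremont and Gevers, 1977). Such results leave room for a cleverer method, which might inspect the whole uncertainty relation or fit numbers to it.

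This paper shows that the obstacle can lie in the beliefs themselves. We take reasonable caution to require, at least, accepting a sufficiently unlikely risk and refusing the same risk when it is nearly certain. We construct qualitative probabilities for which no preference satisfying the axioms of Section 2 behaves in this way (Theorem 1). This answers the question negatively for all methods that keep those axioms and accept every qualitative probability as input. Theorem 2 places the example in a dichotomy for beliefs with many equally likely states. Theorem 3 treats purely symbolic rules on ordinary probabilities, without the unanimity axiom.

Kraft, Pratt and Seidenberg (1959) showed that a qualitative probability need not be represented by a measure. Closest in spirit to our work, Kaplan and Fine (1977) showed that two such orderings may have no joint ordering, and that unlimited independent repetition forces a measure. Those results concern events alone. We show that a slight failure of representability can also dictate the attitude to risk.

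## 2 FROM ORDERINGS OF EVENTS AND CONSEQUENCES TO PREFERENCES ON ACTS

Throughout, $S$ is finite and $X$ is a finite set linearly ordered by $>_P$, with best element $\top$ and worst element $\bot\ne\top$.

**Definition.** A *qualitative probability* is a complete and transitive relation $\ge_U$ on $2^S$ such that $S>_U\emptyset$, $A\ge_U\emptyset$ for all $A$, and
$$C\cap(A\cup B)=\emptyset\ \Rightarrow\ (A\ge_U B\Leftrightarrow A\cup C\ge_U B\cup C).$$
The last condition is called additivity. An event $A$ is *non-null* if $A>_U\emptyset$.

The bet $xAy$ yields $x$ on $A$ and $y$ elsewhere. We write $f\ge_A g$ if $f\ge g$ holds whenever the two acts are given common values outside $A$.

**Definition.** An *extension* of $\ge_U$ is a complete relation $\ge$ on $X^S$ satisfying:

- **P1'.** The strict preference $>$ is transitive.
- **P2 (sure thing principle).** The comparison of two acts does not depend on their common values on an event where they coincide.
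- **U (unanimity).** If $f\ge_A g$ and $f\sim_{\bar A}g$, then $f\ge g$.
- **AG (agreement).** If $A>_U B$ and $x>_P y$, then $xAy>xBy$.

The first three axioms are used by Dubois, Fargier and Prade, who take U from Lehmann (1996). AG holds whenever $\ge_U$ is the relation revealed by bets through Savage's P4. Savage's weak order postulate P1, together with P2, implies P1' and U. So every Savage preference revealing $\ge_U$ and $>_P$ is an extension.

**Definition.** A *goal* is an upward closed set $G\subset X$ with $\top\in G$ and $\bot\notin G$. A *prioritized goal rule* lists all the goals in some order. It ranks $f$ and $g$ by the first goal for which the events $[f\in G]$ and $[g\in G]$ are not equally likely.

These rules are the qualitative form of expected utility with big-stepped utilities (see Fargier and Sabbadin, 2005).

**Property 2.1.** For any qualitative probability, each prioritized goal rule is an extension and a weak order.

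**Proof.** A lexicographic combination of weak orders is a weak order, and P2 follows from additivity. When $xAy$ is compared with $xBy$, each goal yields either identical events or the pair $(A,B)$, and at least one yields $(A,B)$. □

Extensions thus always exist. The issue is whether there are any less extreme ones.

**Property 2.2.** Let $\ge$ be an extension, and let all states be non-null.

i) If $f(s)\ge_P g(s)$ for all $s$, then $f=g$ or $f>g$.

ii) If $A\cap B=\emptyset$, $f\ge_A g$ and $f\ge_B g$, then $f\ge_{A\cup B}g$.

**Proof.** For (i), change one state at a time and use AG, P2 and P1'. For (ii), we may assume that $f=g$ outside $A\cup B$, so that $f\ge_A g$ and $f\ge_{\bar A}g$. If one of these is an indifference, U applies. If both are strict, change $f$ into $g$ first on $A$ and then on $\bar A$, and use P1'. □

## 3 A SLIGHTLY IRREGULAR QUALITATIVE PROBABILITY

Let $O=\{s_1,\dots,s_N\}$, with $N\ge2$, carry positive integer weights such that
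$$n(s_1)=n(s_2)=1,\qquad n(s_j)\le n(s_1)+\dots+n(s_{j-1})\quad(j\ge3).\tag{1}$$
The main case is the uniform one, $n\equiv1$. Any positive integer weights satisfy (1) once enough states of weight 1 are put in front of them. By induction, every integer from $0$ to $n(O)$ is the weight of a subset of $O$.

Give each $s\in O$ the weight $w(s)=37\,n(s)$, and add a set $T$ of seven states:

| state | $a$ | $a'$ | $b$ | $b'$ | $c$ | $e$ | $e'$ |
|---|---|---|---|---|---|---|---|
| $w$ | 3 | 3 | 23 | 23 | 16 | 37 | 37 |

Subsets of $T$ are written as words. Let $K=aa'bb'c$, so that $w(K)=68$.

**Definition.** On $S=O\cup T$, put $W(A)=w(A)+7$ if $K\subseteq A$, and $W(A)=w(A)$ otherwise. Let $A\ge_U B$ iff $W(A)\ge W(B)$.

**Property 3.1.** This relation is a qualitative probability. It coincides with the ordering by $w$, except that $A>_U B$ when $K\subseteq A\setminus B$ and $w(B)=w(A)+6$.

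**Proof.** Modulo 37, the subsets of $bb'c$ have weights $0,2,9,16,23,25$. The states $a,a'$ add $0$, $3$ or $6$. Hence the residue of $w(A)$ is $0$ if $A\cap K=\emptyset$, is $31$ if $K\subseteq A$, and lies between $2$ and $29$ otherwise.

The functions $W$ and $w$ can order two events differently only if one of them, $A$, contains $K$, the other, $B$, does not, and $0\le w(B)-w(A)\le7$. The residues then force $w(B)-w(A)=6$ and $B\cap K=\emptyset$. This exceptional case depends only on $A\setminus B$ and $B\setminus A$, and so does the ordering by $w$. Additivity follows, and the other conditions are clear. □

In the uniform case, all states outside $K$ are equally likely. The decision maker departs from a numerical probability in one respect only: she finds $K$ slightly more likely than two of those states, instead of slightly less. The probabilities involved differ by $6/(37N+142)$.

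Such a reversal of adjacent events is a version, with ties, of the flips of Maclagan (1999). The weights are a rescaled perturbation of $1,1,7,7,5$ modulo $11$, a sequence adapted from extremal examples in zero-sum theory (see Savchev and Chen, 2007).

## 4 FROM AXIOMS ON PREFERENCE OVER ACTS TO A GOAL

In this section $\ge$ is an arbitrary extension of the relation of Section 3. For $f\in X^O$ and $A\subseteq T$, let $(f;A)$ be the act equal to $f$ on $O$, to $\top$ on $A$, and to $\bot$ on $T\setminus A$. It can be read as $f$ with a bonus on $A$.

### 4.1 CONSEQUENCES OF THE REVERSED COMPARISON

The key fact is that a bonus of weight 3 compensates for everything on $O$ that a bonus of weight 23 compensates for.

**Property 4.1.** For $f,g\in X^O$, the statement $(f;A)>(g;\emptyset)$ has the same truth value for $A=a,\ a',\ aa',\ b$ and $b'$.

**Proof.** Say that a pair $(A,B)$ of subsets of $T$ *wins* if $(f;A)>(g;B)$. Two kinds of move preserve winning.

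- By P2, we may add to both events a set disjoint from both, or remove a common part.
- By AG, P2 and P1', we may replace the first event by a strictly more likely one, or the second by a strictly less likely one.

Each line of the table starts from a pair, adds a set to both events, and then replaces one or both of them. Removing the common part of the resulting pair gives the start of the next line.

| start | add | values of $W$ | replace by | values of $W$ |
|---|---|---|---|---|
| $(b,\emptyset)$ | $aa'b'e$ | 89, 66 | $(cee',\ abb'c)$ | 90, 65 |
| $(ee',abb')$ | $a'c$ | 93, 75 | $(a'cee',\ ee')$ | 93, 74 |
| $(a'c,\emptyset)$ | $ae$ | 59, 40 | $(be,\ bc)$ | 60, 39 |
| $(e,c)$ | $aa'bb'$ | 89, 75 | $(cee',\ ee')$ | 90, 74 |
| $(c,\emptyset)$ | $aa'e$ | 59, 43 | $(be,\ abc)$ | 60, 42 |
| $(e,ac)$ | $a'bb'$ | 86, 75 | $(a'bb'e,\ ee')$ | 86, 74 |
| $(a'bb',e')$ | $a$ | 52, 40 | $(ce,\ bc)$ | 53, 39 |
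| $(e,b)$ | $aa'b'c$ | 82, 75 | $(bb'e,\ ee')$ | 83, 74 |
| $(bb',e')$ | $aa'$ | 52, 43 | $(ce,\ abc)$ | 53, 42 |
| $(e,ab)$ | $a'b'c$ | 79, 75 | $(aa'ee',\ ee')$ | 80, 74 |
| $(aa',\emptyset)$ | $bb'$ | 52, 46 | $(ce,\ aa'bc)$ | 53, 45 |
| $(e,aa'b)$ | $b'c$ | 76, 75 | $(aee',\ ee')$ | 77, 74 |

In the second and sixth lines the first event is unchanged. Every entry 75 is $W(K)$.

The last line yields $(a,\emptyset)$. So if $(b,\emptyset)$ wins, then $(a,\emptyset)$ wins. Since $W$ is symmetric in $a,a'$ and in $b,b'$, the same holds with either letter primed. The remaining implications follow from the second kind of move, because $3<6<23$. □

**Definition.** For $f,g\in X^O$, write $f\sqsupseteq g$ ("$f$ is nearly as good as $g$") if $(f;a)>(g;\emptyset)$.

Under expected utility, small deficits add up and such a relation need not be transitive. Here they never add up.

**Property 4.2.** Let $A,B\subseteq O$.

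i) The relation $\sqsupseteq$ is transitive and satisfies P2.

ii) If $f(s)\ge_P g(s)$ for all $s\in O$, then $f\sqsupseteq g$.

iii) If $n(A)\ge n(B)$ and $x>_P y$, then $xAy\sqsupseteq xBy$.

iv) If $n(A)<n(B)$, then $\top A\bot\not\sqsupseteq\top B\bot$.

**Proof.** (i) If $f\sqsupseteq g\sqsupseteq h$, then P2 and Property 4.1 give
$$(f;aa')>(g;a')>(h;\emptyset).$$
Hence $f\sqsupseteq h$, by P1' and Property 4.1 again. P2 is inherited from $\ge$.

(ii) This follows from Property 2.2(i).

(iii) We have $A\cup a>_U B$. So the bet on $A\cup a$ with stakes $x,y$ is strictly preferred to the bet on $B$. By P2 this remains true when both are set to $\bot$ on $T\setminus a$. Now raise the first act to $\top$ at $a$ and lower the second to $\bot$ there, using Property 2.2(i).

(iv) We have $B>_U A\cup a$, and AG applies. □

### 4.2 GETTING TWO CLASSES OF CONSEQUENCES

Write $x\sqsupseteq_s y$ if an act with value $x$ at $s\in O$ is nearly as good as the same act with value $y$ at $s$. By P2, the other values are irrelevant. Call $z$ *low at $s$* if $\bot\sqsupseteq_s z$, and *high at $s$* if $z\sqsupseteq_s\top$. By Property 4.2(i) and (iv), it cannot be both.

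**Property 4.3.** Each consequence is either low at every state of $O$ or high at every state of $O$. The high consequences form a goal.

**Proof.** Clearly $\bot$ is low and $\top$ is high everywhere. Take $\top>_P z>_P\bot$ and let $\{s,s'\}=\{s_1,s_2\}$. We first show that $z$ is low at $s$ or high at $s'$.

Let $(x,y;A)$ denote the act with $x$ at $s$, $y$ at $s'$, $\bot$ on the rest of $O$, and a bonus on $A$. Suppose that $z$ is neither low at $s$ nor high at $s'$. By Property 4.1 and completeness,
$$(z,\bot;\emptyset)\ge(\bot,\bot;b)\quad\text{and}\quad(\bot,\top;\emptyset)\ge(\bot,z;b').$$
These comparisons concern the disjoint events $\{s,b\}$ and $\{s',b'\}$. Property 2.2(ii) therefore gives $(z,\top;\emptyset)\ge(\bot,z;bb')$. However,
$$(\bot,z;bb')>(\bot,z;aa'e)>(z,\bot;a'e)>(z,\top;\emptyset).$$
The first step holds because $46>43$. The second is Property 4.2(iii) with $a'e$ added to both bonuses. The third holds because $W(a'e)=40>37=W(\{s'\})$. This is a contradiction.

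Applying the claim to both orderings of $s_1,s_2$ shows that $z$ is low at both states or high at both. Now let $j\ge3$ and $A=\{s_1,\dots,s_{j-1}\}$. If $z$ is low throughout $A$, then Property 4.2 and (1) give
$$\bot\ \sqsupseteq\ zA\bot\ \sqsupseteq\ z\{s_j\}\bot,$$
so $z$ is low at $s_j$. If $z$ is high throughout $A$, they give
$$\top(O\setminus\{s_j\})z\ \sqsupseteq\ \top(O\setminus A)z\ \sqsupseteq\ \top,$$
so $z$ is high at $s_j$. The first assertion follows by induction. The set of high consequences is upward closed by Property 4.2(i) and (ii). □

### 4.3 GETTING THE GOAL

**Theorem 1.** For every extension $\ge$ of the qualitative probability of Section 3, there is a goal $G$ with the following property. For acts $f,g$, let
$$m=n([f\in G]\cap O)-n([g\in G]\cap O).$$

i) If $m\ge1$ and $f=g$ on $T$, then $f>g$.

ii) If $m\ge5$, then $f>g$.

Conversely, every goal arises in this way from some extension.

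**Proof.** Let $G$ be the set of high consequences. For $f\in X^O$ put $f^*=\top[f\in G]\bot$. Changing one state at a time gives $f\sqsupseteq f^*\sqsupseteq f$.

Take $f,g\in X^O$ with margin $m$, and take $B\subseteq T\setminus aa'$ with $W(B\cup aa')<37m$. Then
$$(f;a)>(f^*;\emptyset)>(g^*;B\cup aa')>(g;B\cup a).$$
The middle step compares two bets. The last comes from $(g^*;a')>(g;\emptyset)$ by P2. Removing the common bonus $a$, we obtain
$$W(B\cup aa')<37m\ \Rightarrow\ (f;\emptyset)>(g;B).\tag{2}$$
Taking $B=\emptyset$ and using P2 proves (i).

If $m\ge5$, choose $h\in X^O$ with $n([h\in G])=n([g\in G])+1$. Then
$$(f;\emptyset)>(h;bb'ee')>(h;T\setminus b)>(g;T).$$
The first step is (2), since $126<4\cdot37$. The second holds since $120>119$. For the third, (2) gives $(h;\emptyset)>(g;b)$ because $29<37$, and we add $T\setminus b$ to both bonuses. Thus $f$ completed by the worst values on $T$ beats $g$ completed by the best. Property 2.2(i) gives (ii).

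For the converse, take a prioritized goal rule that starts with $G$, and note that $W(T)=149<5\cdot37$. □

In the uniform case the margin of five states depends on neither $N$ nor $X$. Only strict likelihood comparisons were used, so (i) and (ii) survive any breaking of the ties in $\ge_U$. The theorem also applies to the acts with values in any subset of $X$ having at least two elements.

The conclusion spreads to ordinary probabilities if a method treats new information consistently. A *method* assigns an extension to every finite qualitative probability, regardless of the names of the states. It *commutes with conditioning* if, for each non-null $E$, the preference $\ge_E$ is the one it assigns to the restriction of $\ge_U$ to $E$.

**Corollary.** If a method commutes with conditioning, there is a single goal $G$ such that $[f\in G]>_U[g\in G]$ implies $f>g$ whenever $\ge_U$ is represented by a strictly positive probability.

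**Proof.** Otherwise each of the finitely many goals fails on some such space. Each of these spaces has positive integer representing weights, since the linear constraints on the weights have rational coefficients. Let $O$ consist of disjoint copies of them all, preceded by enough states of weight 1. Apply the method to the relation of Section 3. By Theorem 1(i) and conditioning, one goal works on every copy, which is a contradiction. □

## 5 LINK WITH NUMERICAL REPRESENTABILITY

We now ask which beliefs leave the decision maker free to choose her utility function. Many equally likely states are needed to give utilities a meaning, so we work with a growing sequence of spaces.

**Definition.** Let $K$ now be any finite set, and let $E_N=\{e_1,\dots,e_N\}$ be a set of *ordinary* states. An *expanding family* is a sequence of qualitative probabilities on $K\cup E_N$, each the restriction of the next, such that:

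- all states are non-null;
- the ordinary states are equally likely;
- $E_M>_U K$ for some $M$.

The family is *numerical* if there are additive weights $\mu$, equal to 1 on ordinary states, such that $A>_U B$ implies $\mu(A)\ge\mu(B)$.

**Definition.** A *utility* is a nondecreasing map $u:X\to[0,1]$ with $u(\bot)=0$ and $u(\top)=1$. It is *admissible* if, for each $\varepsilon>0$ and infinitely many $N$, some extension on $K\cup E_N$ satisfies
$$f=g\text{ on }K\ \text{ and }\ \sum_{s\in E_N}\big(u(f(s))-u(g(s))\big)>\varepsilon N\quad\Rightarrow\quad f>g.$$

Admissibility asks for approximate expected utility on the ordinary states only.

**Theorem 2.** If an expanding family is numerical, every utility is admissible. If it is not, there is an integer $Q$, depending only on the family and not on $X$, such that every admissible utility takes its values in $\{0,1/q,2/q,\dots,1\}$ for some $q\le Q$.

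The proof measures the states of $K$ against differences of utility, much as Savage measures events against uniform partitions.

**Proof.** In the numerical case, rank acts by $\sum_s\mu(s)u(f(s))$ and break ties by a prioritized goal rule. This is a weak order satisfying P2 and AG, so $u$ is admissible. Assume from now on that the family is not numerical, and put $k=|K|\ge1$.

*Step 1: a finite system.* By additivity, a comparison depends only on the parts of the two events in $K$ and on the difference between their numbers of ordinary states. For disjoint $A,B\subseteq K$, write $A>B+m$ if $A\cup E>_U B\cup E'$ for sets of ordinary states with $|E'|-|E|=m$. Being numerical means that some $\mu$ satisfies
$$\mu(A)\ge\mu(B)+m\quad\text{whenever }A>B+m.\tag{3}$$
Only $|m|\le M$ matters, since $A>B+m$ is false for $m\ge M$ and true for $m=-M$. By compactness there is $\eta>0$ such that each $\mu\in[0,M]^K$ violates one of these finitely many inequalities by at least $\eta$.

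*Step 2: exchanges.* An *exchange* $d$ is a pair of maps $d^+,d^-$ from an event, its support, to $X$. Write $d>0$ or $d\ge0$ if $d^+$ is strictly or weakly preferred to $d^-$ conditionally on the support. The exchange $-d$ swaps the two maps. Exchanges with disjoint supports are added by juxtaposition. Let $\langle A\rangle$ be the exchange with $d^+=\top$ and $d^-=\bot$ on $A$. An exchange on ordinary states has the *value* $\sum_s\big(u(d^+(s))-u(d^-(s))\big)$.

By Property 2.2(ii), a sum of exchanges that are $\ge0$ is $\ge0$. For pairwise disjoint supports we also have
$$d_1+d>0\ \text{ and }\ d_2-d>0\quad\Rightarrow\quad d_1+d_2>0,\tag{4}$$
because $(d_1^+,d^-,d_2^+)>(d_1^+,d^+,d_2^-)>(d_1^-,d^-,d_2^-)$.

*Step 3: a block on which values decide.* Let $u$ be admissible, and let $\delta>0$ belong to the additive group generated by $u(X)$. Then $\delta$ is the value of an exchange on some number $\ell$ of ordinary states. Let $J$ be the least integer with $J\delta>M$, and put
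$$L=J\ell+k(J+1)\ell+M.$$
Let $\gamma$ be the least positive value of an exchange on at most $L$ ordinary states. Take an extension that witnesses admissibility for some $\varepsilon<\gamma/(2L)$ and some $N\ge L$.

Form $\lfloor N/L\rfloor$ disjoint blocks of $L$ ordinary states. Suppose that each block supports an exchange $d_i$ of positive value with $-d_i\ge0$. Then $-\sum d_i\ge0$, although $\sum d_i$ has value at least $\gamma\lfloor N/L\rfloor>\varepsilon N$. This is impossible. So on some block every exchange of positive value is $>0$. Split this block into a set $R$ of $J\ell$ states and a remainder $F$.

*Step 4: measuring the states of $K$.* For $0\le j\le J$, fix an exchange $r_j$ of value $j\delta$ supported in $R$, with $r_0$ empty. Let $s\in K$. Then $\langle s\rangle-r_0>0$. On the other hand $\langle s\rangle-r_J>0$ is false. Indeed, for $E\subseteq F$ of size $M$ we have $r_J-\langle E\rangle>0$, and (4) would give $\langle s\rangle-\langle E\rangle>0$, against AG.

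Choose $j<J$ such that $\langle s\rangle-r_j>0$ holds and $\langle s\rangle-r_{j+1}>0$ fails. Put $\mu(s)=j\delta\in[0,M]$. For an exchange $d$ supported in $F$:

- (a) if $d$ has value $\mu(s)-\delta$, then $r_j-d>0$, so $\langle s\rangle-d>0$ by (4);
- (b) if $d$ has value $\mu(s)+2\delta$, then $d-\langle s\rangle\ge0$. Otherwise $\langle s\rangle-d>0$ and $d-r_{j+1}>0$, and (4) contradicts the choice of $j$.

*Step 5: the bound.* Suppose that $A>B+m$ with $|m|\le M$. Choose the following exchanges with disjoint supports in $F$: one of the form $t=\pm\langle E\rangle$ and of value $m$, one $d_s$ as in (a) for each $s\in B$, and one $d_s$ as in (b) for each $s\in A$.

AG gives $\langle A\rangle-\langle B\rangle-t>0$. Applying (a) and (4) to each $s\in B$ yields
$$\langle A\rangle-\sum_{s\in B}d_s-t>0.$$
If $\sum_Bd_s+t-\sum_Ad_s$ had positive value, it would be $>0$. Then (4) would give $\langle A\rangle-\sum_Ad_s>0$, contradicting the sum of the relations (b). So its value is at most $0$, and therefore
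$$\mu(A)\ge\mu(B)+m-2k\delta.$$
By Step 1, $\delta\ge\eta/(2k)$. The group generated by $u(X)$ is thus discrete. As it contains 1, it equals $\frac1q\mathbb Z$ for some $q\le2k/\eta$. □

In particular, a single admissible irrational utility value makes an expanding family numerical. Three consequences suffice for this, whereas finite-state versions of Savage's theorem such as Gul's (1992) use a continuum of them. For the uniform family of Section 3, Theorem 1 shows that the admissible utilities are exactly the indicators of goals, so $Q=1$.

## 6 GIVING UP UNANIMITY

In Section 4, axiom U was used only in Property 4.3. It cannot be omitted.

**Property 6.1.** Take the relation of Section 3 and any utility $u$. There is a complete preference satisfying P1', P2 and AG such that $f>g$ whenever $f=g$ on $T$ and $\sum_{s\in O}n(s)\big(u(f(s))-u(g(s))\big)>0$.

**Proof.** Let $\varphi(A,B)=\lfloor(W(A)-W(B))/37\rfloor$. The condition $\varphi(A,B)\ge m$ is a likelihood comparison in a space with $|m|$ more states of weight 37. By Property 3.1, $\varphi(A,B)$ therefore depends only on $A\setminus B$ and $B\setminus A$. Also $\varphi(A,C)\ge\varphi(A,B)+\varphi(B,C)$.

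Write $u=\sum_G\lambda_G1_G$ over the goals, with $\lambda_G\ge0$, and put
$$\Phi(f,g)=\sum_G\lambda_G\,\varphi([f\in G],[g\in G]).$$
Let $f>g$ if $\Phi(f,g)>0$, or if $[f\in G]\ge_U[g\in G]$ for all goals with at least one strict comparison. The second clause implies $\Phi(f,g)\ge0$, so $>$ is transitive. It is also irreflexive. Define $f\ge g$ as the negation of $g>f$. P2 holds for both clauses, and the second gives AG. When $f=g$ on $T$, $\Phi(f,g)$ is the sum in the statement. □

This preference leaves some close comparisons undecided, and it computes with the numbers $W$ and $u$. A rule of the same symbolic kind as the lifting rule cannot take this way out, even if it only has to handle ordinary probabilities.

**Definition.** Let $\Delta=\{(x,y)\in X^2:x\ne y\}$. A *symbolic rule* assigns a transitive and irreflexive relation $>$ on acts to every finite probability space $(S,p)$. Whether $f>g$ must depend only, and in the same way in all spaces, on the likelihood ordering of the events $[(f,g)\in D]$ for $D\subseteq\Delta$.

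The strict part of the lifting rule meets all these conditions except transitivity.

**Theorem 3.** For every symbolic rule there are subsets $G_1,\dots,G_r$ of $X$ such that, whenever $f>g$, the vector $(p[f\in G_i])_i$ is lexicographically greater than $(p[g\in G_i])_i$.

We argue by induction on dimension, as in lexicographic utility theory (Hausner, 1954). The point is to obtain a two-valued utility at each stage.

**Proof.** The *flow* of $(f,g)$ is the vector $\pi\in\mathbb R_+^\Delta$ given by $\pi(x,y)=p[f=x,\,g=y]$. Consider the arrangement of hyperplanes whose equations have coefficients in $\{-1,0,1\}$. By assumption, $f>g$ iff $\pi\in C$, where $C\subseteq\mathbb R_+^\Delta$ is a union of relatively open faces of this arrangement. The set $C$ is invariant under positive scaling. Since $>$ is asymmetric, $C$ contains no symmetric vector.

Given $\pi,\rho\in C$, scale them down and realize them as the flows of $(f,g)$ and $(g,h)$, with the two pairs differing on disjoint events. Transitivity gives $\pi+\rho\in C$, so $C$ is convex.

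We may instead let the two events overlap in one state, of probability $t$, where $(f,g,h)=(x,y,z)$. Put $\sigma=\mathbf e_{xy}+\mathbf e_{yz}-\mathbf e_{xz}$, where the $\mathbf e$'s are unit vectors and $\mathbf e_{xx}=0$. Composing $\pi/2$ with itself in this way gives
$$\pi\in C,\quad 0<2t<\min\{\pi(x,y),\pi(y,z)\}\quad\Rightarrow\quad\pi-t\sigma\in C.\tag{5}$$
The same implication holds for the closure $\bar C$.

Suppose that $C\neq\emptyset$. We find a set $G$ such that the linear form $\delta_G$, with coefficients $1_G(x)-1_G(y)$, is nonnegative and not identically zero on $C$. Let $R$ be the union of the supports of the vectors in $C$, and let $R^=$ be $R$ together with the diagonal. Some vector of $C$ is positive on all of $R$. By (5), $R^=$ is transitive.

If $(x,y)\in R$ but $(y,x)\notin R$, take $G=\{z:(z,x)\in R^=\}$. The coefficients of $\delta_G$ are nonnegative on $R$ and positive at $(x,y)$, as required.

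Now let $R$ be symmetric. By (5) with $z=x$, the span $V$ of $C$ contains the indicator $1_R$. This vector is symmetric, so it is not in the relative interior of $\bar C$. The cone $\bar C$ is convex and is a finite union of polyhedral cones, hence it is polyhedral. It therefore has a facet whose defining form $\alpha$ is nonnegative on $\bar C$ and satisfies $\alpha(1_R)\le0$.

This facet contains a face of the arrangement of the same dimension. Some hyperplane of the arrangement contains that face but not $V$. So we can take $\alpha$ with coefficients in $\{-1,0,1\}$.

No coordinate in $R$ vanishes on the whole facet, for otherwise $\alpha$ would be a positive multiple of that coordinate on $V$, contradicting $\alpha(1_R)\le0$. Hence the facet has a point that is positive on all of $R$. Applying (5) at this point, and setting $\alpha(x,x)=0$, gives
$$\alpha(x,z)\ge\alpha(x,y)+\alpha(y,z)\qquad\text{for }(x,y),(y,z)\in R^=.$$
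The function $x\mapsto\max\{\alpha(x,z):(x,z)\in R^=\}$ takes values in $\{0,1\}$, so it is the indicator of a set $G$. The last inequality gives $1_G(x)\ge\alpha(x,y)+1_G(y)$ on $R$. Thus $\delta_G\ge\alpha\ge0$ on $C$, and $\delta_G>0$ on its relative interior.

In either case take $G_1=G$, and note that $\delta_G(\pi)=p[f\in G]-p[g\in G]$. The pairs $f>g$ with $p[f\in G]=p[g\in G]$ form another symbolic rule, whose cone is empty or has smaller dimension. Repeat the construction until the cone is empty. □

## 7 CONCLUSION

The extreme behaviour that Dubois, Fargier and Prade observed cannot in general be cured by replacing the lifting rule. Under their remaining axioms, and hence under Savage's, some qualitative probabilities allow only preferences governed by a goal.

**Example.** Simplify Savage's omelette problem to three consequences. Breaking the sixth egg into the bowl yields a six-egg omelette if the egg is fresh, and nothing if it is rotten. Leaving it aside yields a five-egg omelette. Let the cook hold the beliefs of Section 3 with a million equally likely states in $O$, and let the egg be rotten in $r$ of them. By Theorem 1, she makes the same choice for every $r$ from $5$ to $999{,}995$. If the five-egg omelette belongs to her goal she never takes the risk, and otherwise she always does. Had she found $K$ slightly less likely than two ordinary states, every degree of caution would have been open to her.

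A method that accepts all qualitative probabilities and allows graded caution must therefore give up one of the axioms of Section 2. On our examples it is enough to give up unanimity, but Theorem 3 shows that this does not help a symbolic rule.

Our results do not cover methods designed for possibility orderings alone, and Theorem 1 does not describe how ties in the goal are broken. We also do not know which sets of denominators can occur in Theorem 2. In particular, are there beliefs under which an intermediate consequence can have utility $0$, $1/2$ or $1$, and no other?

## References

d'Aspremont C., Gevers L. (1977). Equity and the informational basis of collective choice. *Review of Economic Studies* 44, 199–209.

Dubois D., Fargier H., Perny P. (2003). Qualitative decision theory with preference relations and comparative uncertainty: an axiomatic approach. *Artificial Intelligence* 148, 219–260.

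Dubois D., Fargier H., Perny P., Prade H. (2002). Qualitative decision theory: from Savage's axioms to nonmonotonic reasoning. *Journal of the ACM* 49, 455–495.

Dubois D., Fargier H., Prade H. (1997). Decision-making under ordinal preferences and comparative uncertainty. *Proc. UAI'97*, 157–164. arXiv:1302.1537.

Fargier H., Perny P. (1999). Qualitative models for decision under uncertainty without the commensurability assumption. *Proc. UAI'99*. arXiv:1301.6694.

Fargier H., Sabbadin R. (2005). Qualitative decision under uncertainty: back to expected utility. *Artificial Intelligence* 164, 245–280.

Gul F. (1992). Savage's theorem with a finite number of states. *Journal of Economic Theory* 57, 99–110.

Hausner M. (1954). Multidimensional utilities. In *Decision Processes*, Wiley.

Kaplan M., Fine T. L. (1977). Joint orders in comparative probability. *Annals of Probability* 5, 161–179.

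Kraft C. H., Pratt J. W., Seidenberg A. (1959). Intuitive probability on finite sets. *Annals of Mathematical Statistics* 30, 408–419.

Lehmann D. (1996). Generalized qualitative probability: Savage revisited. *Proc. UAI'96*. arXiv:1408.1481.

Maclagan D. (1999). Boolean term orders and the root system $B_n$. *Order* 15, 279–295.

Perny P., Rolland A. (2006). Reference-dependent qualitative models for decision making under uncertainty. *Proc. ECAI 2006*.

Savage L. J. (1972). *The Foundations of Statistics*, 2nd edition. Dover.

Savchev S., Chen F. (2007). Long zero-free sequences in finite cyclic groups. *Discrete Mathematics* 307, 2671–2679.
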